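\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dfz}{\triangleq}

\title{Local Tomography under Low Observability:\\ A Short Proof via the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large network evolves according to a linear diffusion model, a fixed set of its nodes is monitored, and the links among these nodes must be inferred. Santos, Matta and Sayed proved that thresholding the Granger estimator of the monitored nodes recovers these links exactly, with high probability, when the remaining links are drawn as in a sparse Erd\H{o}s-R\'enyi graph. Their proof combines a block-inversion formula, decay estimates for a matrix series, and a coupling with a homogeneous random graph. We give a self-contained proof of the same theorem, about one page long, that uses none of these tools. Starting from a spurious nonzero entry of the estimator, a maximum principle traces a path that joins two monitored nodes through unmonitored ones. A large entry forces a short path, and a union bound shows that short paths of this kind are unlikely to exist. The argument also gives an explicit bound for finite networks, and it allows the number of monitored nodes to grow almost as fast as the square root of the network size.
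\end{abstract}

\begin{IEEEkeywords}
Local tomography, graph learning, latent nodes, Granger estimator, maximum principle, Erd\H{o}s-R\'enyi model.
\end{IEEEkeywords}

\section{Introduction}

The signals produced by a network of interacting agents carry information about which agents are linked. When the network is large, one can usually record only a few of these signals, and the natural target is the subgraph spanned by the recorded agents. This task is known as {\em local tomography}. Its difficulty comes from the latent agents, which relay information and can make two recorded agents look linked when they are not.

Santos, Matta and Sayed~\cite{SMS} showed that this effect is asymptotically harmless over sparse random networks. Their theorem holds in the {\em low-observability} regime, where the recorded set stays fixed while the network grows. The purpose of this article is to give a short proof of that theorem, with the same hypotheses and the same conclusions.

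\subsection{Preview of the Main Result}

The states of the $N$ agents obey the recursion
\begin{equation}
\boxed{\bm{y}_n=A\,\bm{y}_{n-1}+\beta\,\bm{x}_n}
\label{eq:model}
\end{equation}
where $\beta\neq 0$ and the entries of the inputs $\bm{x}_n$ are i.i.d.\ across agents and time, with zero mean and unit variance. The combination matrix $A$ is symmetric and nonnegative, with row sums at most $\rho<1$. In steady state $\bm{y}_n=\beta\sum_{k\geq0}A^k\bm{x}_{n-k}$, so that, for a given $A$, the correlation matrices $R_0\dfz\E[\bm{y}_n\bm{y}_n^{\top}]$ and $R_1\dfz\E[\bm{y}_n\bm{y}_{n-1}^{\top}]$ are
\begin{equation}
R_0=\beta^2(I-A^2)^{-1},\qquad R_1=AR_0.
\label{eq:R}
\end{equation}
Hence $A=R_1R_0^{-1}$. An observer confined to a set $\cS$ can apply this formula to the available submatrices, which gives the truncated (or Granger) estimator
\begin{equation}
\boxed{\widehat{A}_{\cS}=[R_1]_{\cS}\,([R_0]_{\cS})^{-1}}
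\label{eq:granger}
\end{equation}
The inverse exists because the eigenvalues of $A$ lie in $[-\rho,\rho]$, which makes $R_0$ positive definite. The theorem of~\cite{SMS} says that the large off-diagonal entries of $\widehat{A}_{\cS}$ are, with high probability, exactly the links inside $\cS$.

Our proof rests on one deterministic fact. Call {\em detour} a path that leaves $\cS$, runs through latent nodes, and ends at a different node of $\cS$. Let $L$ be the length of the shortest detour. Then the estimator never underestimates a weight, and its entries on unlinked pairs are at most $2\rho^{L}$. A detour contains no edge internal to $\cS$, so $L$ does not depend on the unknown subgraph, and it can be estimated by direct counting.

\subsection{Related work}

\noindent
--- {\em The Granger estimator under partial observation}.
Matta and Sayed~\cite{MS} analyzed~\eqref{eq:granger} over Erd\H{o}s-R\'enyi graphs with a positive fraction of observed nodes. They found a closed form for the error and proved that it is nonnegative. The work~\cite{SMS}, which is the closest to ours, builds on these two facts. We keep its overall plan, which is to play geometric decay along paths against the scarcity of short paths, while disregarding the edges inside $\cS$. Section~\ref{sec:comparison} explains what changes.

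Later results cover dense graphs~\cite{MSSconc} and preferential attachment graphs~\cite{CMS}; see also the survey~\cite{MSSsurvey}. They do not contain the theorem considered here. In particular, the analysis in~\cite{MSSconc} needs a narrower class of combination matrices and an average degree that grows faster than $\log N$. We know of no proof of the full theorem other than the original one.

\noindent
--- {\em Other estimators}.
Chen, Wang and Shen~\cite{CWS} observed that the three-lag correlation $R_3=A^3R_0$ satisfies $R_1-R_3=\beta^2A$, and the case of correlated inputs is treated in~\cite{SRSM}. This identity shows at once that the observed subgraph is identifiable. It concerns a different estimator, however, and gives no bound on the error of~\eqref{eq:granger}.

\noindent
--- {\em Origin of the tools}.
Correlation decay was combined with path counting to learn Gaussian graphical models in~\cite{ATW}. The discrete maximum principle is classical~\cite{DS}, as is the fact that the conditional mean of a Gaussian field is harmonic away from the observed nodes (see, e.g.,~\cite{ZGL}). Deriving exponential decay by iterating a local inequality is also a standard device (see, e.g.,~\cite{Simon}). Our contribution is to find a vector to which these ideas apply one edge at a time, and which leads from an entry of~\eqref{eq:granger} directly to a detour.

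\subsection{Motivating Example: A Chain of Four Nodes}
\label{sec:example}

Consider the chain $i-\ell-m-j$, in which only $\ell$ is latent. Although $i$ and $j$ are not linked, a direct computation gives
\begin{equation}
[\widehat{A}_{\cS}]_{ij}=\frac{a_{i\ell}\,a_{\ell m}\,a_{mj}}{1-[A^2]_{\ell\ell}}>0.
\end{equation}
No detour joins $i$ to $j$, so the error on a pair cannot be bounded through the detours between that pair. There is, however, a detour from $i$ to $m$. This suggests letting the path end at whichever observed node it meets first.

\section{Notation and Definitions}

\subsection{Symbols}
We follow the conventions of~\cite{SMS}. Random objects are in boldface. The observed set $\cS\subseteq\{1,\ldots,N\}$ has $S$ elements, and its complement $\cS'$ is the set of {\em latent} nodes. The principal submatrix of $Z$ on $\cS$ is written $Z_{\cS}$ or $[Z]_{\cS}$, and it keeps the original node labels. The entries of $\widehat{A}_{\cS}$ are $\widehat{a}_{ij}$, and the errors are
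\begin{equation}
e_{ij}\dfz\widehat{a}_{ij}-a_{ij},\qquad i,j\in\cS.
\end{equation}
Inequalities between vectors hold entrywise, $\mathbb{I}$ is the indicator function, and logarithms are natural.

\subsection{Graph notation}
Graphs are undirected and have a self-loop at each node. We write $g_{ij}=1$ if $i$ and $j$ are adjacent in $G$, and $g_{ij}=0$ otherwise. Two distinct nodes are {\em interacting} in the first case and {\em non-interacting} in the second.

A {\em detour} of length $k\geq2$ is a sequence of distinct nodes $v_0,\ldots,v_k$, each adjacent to the next, such that
\begin{equation}
v_0,v_k\in\cS,\qquad v_1,\ldots,v_{k-1}\in\cS'.
\end{equation}
The minimum length of a detour is $L$. If there is no detour, we set $L=\infty$ and $\rho^L=0$.

\section{Problem Formulation}

Let $G_{\cS}$ be any deterministic graph on $\cS$. It is extended to a graph $\bm{G}$ on $N$ nodes by joining each pair of distinct nodes that contains a latent node, independently, with probability
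\begin{equation}
p_N=\frac{\log N+c_N}{N},\qquad c_N\to\infty,\quad p_N\to0.
\end{equation}
This is the {\em partial} Erd\H{o}s-R\'enyi model of~\cite{SMS}, denoted by $\mathscr{G}^{\star}(N,p_N,G_{\cS})$.

\subsection{Combination assignment}
A combination policy turns $\bm{G}$ into a symmetric nonnegative matrix $\bm{A}$ with support graph $\bm{G}$, which means that $\bm{a}_{ij}>0$ exactly when $\bm{g}_{ij}=1$. For $0<\rho<1$ and $\tau>0$, the class $\mathscr{C}_{\rho,\tau}$ consists of the policies with the next two properties~\cite{MS,SMS}.

\begin{property}[Bounded norm]\label{pr:norm}
Every row of $\bm{A}$ has sum at most $\rho$.
\end{property}

\begin{property}[Non-degeneracy]\label{pr:nondeg}
There is a sequence $\epsilon_N\to0$ such that, for $i\neq j$,
\begin{equation}
\P[Np_N\,\bm{a}_{ij}>\tau\mid\bm{g}_{ij}=1]\geq1-\epsilon_N.
\end{equation}
\end{property}

We need Property~\ref{pr:nondeg} only on the edges of $G_{\cS}$, where the conditioning event is certain. The problem is to decide whether~\eqref{eq:granger} reveals $G_{\cS}$ for every policy in $\mathscr{C}_{\rho,\tau}$.

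\section{Main result}

For a matrix $M$ indexed by $\cS$, let $\Gamma_\tau(M)$ be the matrix with off-diagonal entries $\mathbb{I}_{\{m_{ij}>\tau\}}$ and unit diagonal. We identify a graph with its adjacency matrix. The following is Theorem~1 of~\cite{SMS}.

\begin{theorem}[Exact recovery of $G_{\cS}$]\label{th:main}
Fix an arbitrary graph $G_{\cS}$, and let $\bm{G}\sim\mathscr{G}^{\star}(N,p_N,G_{\cS})$ with
\begin{equation}
\frac{[\log(\log N+c_N)]^2}{\log N}\to0.
\label{eq:sparse}
\end{equation}
Let $\bm{A}$ be obtained from $\bm{G}$ by a policy in $\mathscr{C}_{\rho,\tau}$, for some $0<\rho<1$ and $\tau>0$. Then, as $N\to\infty$:
\begin{itemize}
\item[$i)$] For interacting $i,j\in\cS$, we have $\P[Np_N\,\widehat{\bm{a}}_{ij}>\tau]\to1$.
\item[$ii)$] For non-interacting $i,j\in\cS$, we have $Np_N\,\bm{e}_{ij}\to0$ in probability.
\item[$iii)$] Thresholding recovers the observed subgraph:
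\begin{equation}
\boxed{\P[\Gamma_\tau(Np_N\widehat{\bm{A}}_{\cS})=G_{\cS}]\to1}
\label{eq:recovery}
\end{equation}
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Outline of the main proof}
Column $j$ of the estimator is the restriction to $\cS$ of a vector $Au$, where $u$ is the indicator of $j$ on $\cS$ and satisfies $u=A^2u$ on $\cS'$ (Step~1). The maximum principle gives $0\leq u\leq1$, so the errors are nonnegative (Step~2).

The vector $w=u+Au$ satisfies the {\em one-step} equation $w=Aw$ on $\cS'$, and it equals the error at each observed node that does not interact with $j$. If that error is positive, we can move from neighbor to neighbor, gaining a factor $1/\rho$ in $w$ each time, until we are back in $\cS$. The route is a detour, and the bound $w\leq2$ limits its length (Step~3). It remains to count short detours (Step~4).

\section{Beyond Theorem~\ref{th:main}}

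Write $d\dfz Np_N$. For $d\geq2$ and $\epsilon>0$, Step~4 of the proof shows, using Property~\ref{pr:norm} alone, that
\begin{multline}
\P[d\,\bm{e}_{ij}>\epsilon\textnormal{ for some non-interacting }i,j\in\cS]\\
\leq\frac{2S^2}{N}\exp\left(\frac{\log d\,\log(2d/\epsilon)}{\log(1/\rho)}\right).
\label{eq:finite}
\end{multline}
We record three consequences, none of which is needed for Theorem~\ref{th:main}.

\noindent
--- {\em Rate and uniformity}.
Under~\eqref{eq:sparse}, the probability of declaring a false link is at most $S^2N^{-1+o(1)}$. The exceptional event is the presence of a short detour, so one event serves all subgraphs $G_{\cS}$ and all weights that obey Property~\ref{pr:norm}.

\noindent
--- {\em Less sparsity}.
For fixed $S$ and $\rho$, the bound~\eqref{eq:finite} vanishes as soon as $\limsup\,(\log d)^2/\log N<\log(1/\rho)$. This condition can therefore replace~\eqref{eq:sparse}. The same threshold appears in~\cite[App.~B, Step~5]{SMS} as a requirement of the method used there.

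\noindent
--- {\em Growing observed sets}.
Assume~\eqref{eq:sparse}, and let $G_{\cS}$ vary with $N$, with $S\leq N^{1/2-\delta}$ and with degrees at most $Kd$, for constants $\delta,K>0$. Suppose that Property~\ref{pr:norm} holds and that $\bm{a}_{ij}\geq\gamma\,\bm{g}_{ij}/d_{\max}(\bm{G})$ for $i\neq j$, where $\gamma>0$ is a constant and $d_{\max}$ is the maximum degree. The Laplacian and Metropolis rules are of this type~\cite{SMS}. Then~\eqref{eq:recovery} holds with $\tau=\gamma/(K+4)$.

To see this, note that~\eqref{eq:finite} still vanishes, which rules out false links. The number $\bm{X}$ of random edges at a given node satisfies
\begin{equation}
\P[\bm{X}\geq4d]\leq e^{-4d}\,\E[e^{\bm{X}}]\leq e^{(e-5)d}\leq N^{-2}
\end{equation}
once $d\geq\log N$. Thus $d_{\max}(\bm{G})<(K+4)d$ with probability at least $1-1/N$. On that event, $d\,\widehat{\bm{a}}_{ij}\geq d\,\bm{a}_{ij}>\tau$ for all interacting $i,j\in\cS$.

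\section{Comparison with the proof in~\cite{SMS}}
\label{sec:comparison}

The original proof occupies Appendices~B--E of~\cite{SMS} and has an algebraic part and a probabilistic part.

\subsection{The algebraic part}
In~\cite{SMS}, the sign of the error and its representation as $A_{\cS\cS'}(I-[A^2]_{\cS'})^{-1}[A^2]_{\cS'\cS}$ are imported from~\cite{MS}. The inverse is expanded in a series and compared with the powers of a modified matrix (Theorem~2 there). The resulting bounds are summed over ``active pairs'', each made of a neighbor of $i$ and a second-order neighbor of $j$.

Steps~1--3 below replace all of this, including the imported results. The factorization $I-A^2=(I-A)(I+A)$ turns the two-step equation for $u$ into a one-step equation for $w$, so second-order neighborhoods never appear. The sign and the decay of the error both follow from the elementary implication~\eqref{eq:climb}.

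\subsection{The probabilistic part}
In~\cite{SMS}, the problem is reduced to the distance between $i$ and $j$ in a pure Erd\H{o}s-R\'enyi graph. Configurations like the one in Sec.~\ref{sec:example} obstruct this reduction~\cite[Remark~2]{SMS}. They are handled by the homogenization and coupling theorem (Theorem~3 there), which deletes edges, transfers edges to $j$, and adds new random edges.

Here the path is free to end anywhere in $\cS\setminus\{i\}$. This costs a factor $S$ in a union bound, and it ensures that every edge of the path is already random, so no auxiliary graph is needed. What remains is the standard path count, which also underlies Lemma~3 of~\cite{SMS}. The cutoff length is read off from the error level and needs no separate tuning.

\appendix[Proof of Theorem~\ref{th:main}]

The first three steps are deterministic and use only~\eqref{eq:R} and Property~\ref{pr:norm}. We rely on one fact about weighted sums. For finitely many weights $q_m\geq0$ with $\sum_mq_m\leq\rho$, and real numbers $f_m$,
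\begin{multline}
0<t\leq\sum_mq_mf_m\\
\Longrightarrow\quad f_m\geq t/\rho\ \textnormal{ for some $m$ with $q_m>0$}.
\label{eq:climb}
\end{multline}
Indeed, the largest $f_m$ with $q_m>0$ must be positive, and the sum is at most $\rho$ times this value.

\medskip
{\em Step~1: One column of the estimator}.
Fix $j\in\cS$. Let $z\in\mathbb{R}^N$ be column $j$ of $([R_0]_{\cS})^{-1}$, extended by zeros on $\cS'$, and set $u\dfz R_0z$. By~\eqref{eq:R}, we have $Au=R_1z$ and $u-A^2u=\beta^2z$. Since $z$ vanishes on $\cS'$, it follows that
\begin{align}
u_i&=\mathbb{I}_{\{i=j\}},\quad [Au]_i=\widehat{a}_{ij}, && i\in\cS,
\label{eq:onS}\\
u_\ell&=[A^2u]_\ell, && \ell\in\cS'.
\label{eq:offS}
\end{align}
Splitting the sum $[Au]_i$ over $\cS$ and $\cS'$ gives
\begin{equation}
e_{ij}=\sum_{\ell\in\cS'}a_{i\ell}\,u_\ell,\qquad i\in\cS.
\label{eq:error}
\end{equation}

\medskip
{\em Step~2: The maximum principle}.
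Let $f$ be $u$ or $-u$, and suppose that $f_\ell>0$ at a latent node $\ell$. The rows of $A^2$ are nonnegative with sums at most $\rho^2\leq\rho$, so~\eqref{eq:offS} and~\eqref{eq:climb} give a node where $f$ is strictly larger. A positive maximum of $f$ can therefore be attained only on $\cS$, where $u$ is $0$ or $1$. Hence $0\leq u\leq1$, and~\eqref{eq:error} yields
\begin{equation}
\boxed{e_{ij}\geq0\quad\textnormal{for all }i,j\in\cS}
\label{eq:sign}
\end{equation}

\medskip
{\em Step~3: From an error to a detour}.
Set $w\dfz u+Au$, so that $u\leq w\leq2$ by Step~2. Since $w-Aw=u-A^2u$, Eq.~\eqref{eq:offS} becomes
\begin{equation}
w_\ell=\sum_{m=1}^Na_{\ell m}\,w_m,\qquad\ell\in\cS'.
\label{eq:continue}
\end{equation}
Let $i\in\cS$ and $j$ be non-interacting, with $e_{ij}>0$. Then $u_i=0$ and $a_{ij}=0$, so~\eqref{eq:onS} and~\eqref{eq:error} give
\begin{equation}
0<w_i=e_{ij}\leq\sum_{\ell\in\cS'}a_{i\ell}\,w_\ell.
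\label{eq:start}
\end{equation}
Start at $v_0=i$. By~\eqref{eq:start} and~\eqref{eq:climb}, this node has a {\em latent} neighbor $v_1$ with $w_{v_1}\geq w_{v_0}/\rho$. As long as the current node $v_s$ is latent,~\eqref{eq:continue} and~\eqref{eq:climb} give a neighbor $v_{s+1}$ with $w_{v_{s+1}}\geq w_{v_s}/\rho$.

The values of $w$ strictly increase along the way, so no node is visited twice. The process must therefore stop, at some $v_k\in\cS$. Then $v_0,\ldots,v_k$ is a detour, so $k\geq L$, and $e_{ij}=w_{v_0}\leq\rho^kw_{v_k}\leq2\rho^k$. As the case $e_{ij}=0$ is trivial, we have shown that
\begin{equation}
\boxed{e_{ij}\leq2\rho^{L}\quad\textnormal{for all non-interacting }i,j\in\cS}
\label{eq:decay}
\end{equation}

\medskip
{\em Step~4: Counting detours}.
Let $d=Np_N=\log N+c_N$, with $N$ so large that $d\geq2$, and fix $\epsilon>0$. If $d\,\bm{e}_{ij}>\epsilon$ for some non-interacting pair, then~\eqref{eq:decay} forces
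\begin{equation}
\bm{L}\leq r\dfz\frac{\log(2d/\epsilon)}{\log(1/\rho)}.
\end{equation}
At most $S^2N^{k-1}$ sequences of nodes can form a detour of length $k$. Each of them requires $k$ distinct edges, all with a latent endpoint, and so it is present with probability $p_N^k$. Therefore
\begin{equation}
\boxed{\P[\bm{L}\leq r]\leq\frac{S^2}{N}\sum_{2\leq k\leq r}d^{\,k}\leq\frac{2S^2d^{\,r}}{N}}
\label{eq:count}
\end{equation}
By~\eqref{eq:sparse}, $\log(d^{\,r})=O((\log d)^2)=o(\log N)$, so this bound tends to zero. Together with~\eqref{eq:sign}, this proves part~$ii)$.

For an interacting pair,~\eqref{eq:sign} gives $\widehat{\bm{a}}_{ij}\geq\bm{a}_{ij}$, and part~$i)$ follows from Property~\ref{pr:nondeg}. For a non-interacting pair, $\widehat{\bm{a}}_{ij}=\bm{e}_{ij}$. Parts~$i)$ and~$ii)$ thus show that each of the $S(S-1)$ ordered pairs is misclassified with vanishing probability, and a union bound gives part~$iii)$.\hfill$\blacksquare$

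\end{document}
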